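\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\title{\LARGE \bf A short proof of secure state reconstruction \\ for nonlinear systems with redundant observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuous-time nonlinear system with $N$ sensors, of which a fixed, unknown set of at most $M$ is corrupted. Chong, Sandberg and Hespanha showed that the state can be reconstructed asymptotically if $N>2M$ and every set of at least $N-2M$ sensors admits an input-to-state stable observer. We prove this with one chain of inequalities. The estimates are arranged in a table in which one row and one column are attack-free, and the componentwise min--max of the table is trapped between these two. In the infinity norm, the min--max obeys the same error bound as the attack-free observers. For the original selection algorithm, we condense the known argument to a second chain, which gives three times that bound, and we show that this factor is sharp. Both bounds depend on the largest initial error among the observers. Two examples show that this dependence, and the reading of observability under attacks as convergence of an estimate, are needed: the original statements are false if taken literally.
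\end{abstract}

\section{Introduction} \label{sec:intro}

Redundant sensors allow the state of a dynamical system to be estimated even when an adversary controls some of them. For linear systems, the redundancy required is well understood in discrete time \cite{fawzi,nakahira} and in continuous time \cite{cwh}. The estimator of \cite{cwh} runs two banks of observers and selects the estimate in the first bank that agrees best with the second.

This scheme was extended to nonlinear systems by Yang, Murguia, Kuijper and Ne\v{s}i\'{c} \cite{yang} in discrete time, and by Chong, Sandberg and Hespanha \cite{csh} in continuous time. The main result of \cite{csh} is that $M$ attacked sensors out of $N$ can be tolerated if $N>2M$ and every set of at least $N-2M$ sensors admits an input-to-state stable (ISS) observer. It is stated in two parts: the condition is sufficient \cite[Theorem 1]{csh}, and the selection algorithm converges \cite[Theorem 2]{csh}. In both \cite{yang} and \cite{csh}, convergence is proved by bounding the consistency measure of an attack-free set and transferring that bound to the selected set. A recent sampled-data extension \cite{gootzen} relies on the same proof.

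In this paper, we show that under the same condition, sufficiency can be proved without selecting anything. Section \ref{sec:result} takes a componentwise min--max of the estimates from one bank. The proof needs no consistency measure, no second bank and no triangle inequality, and it improves the error bound in the infinity norm by a factor of three. Section \ref{sec:algo} then proves the guarantee for the selection algorithm itself. That proof is shorter than those in \cite{yang,csh}, but it is a condensation of their argument and not a new idea.

Two points in \cite{csh} have to be corrected before anything can be proved. First, its abstract describes observability under $M$ attacks as convergence of the estimates, while its Definition 1 is a two-sided inequality between outputs. With that definition, \cite[Theorem 1]{csh} is false. We prove the convergence statement, together with a valid comparison of two trajectories. Second, the bound in \cite[Theorem 2]{csh} involves only the initial error of the selected observer. We prove it as printed when the observers start from a common point. For arbitrary initial conditions it is false, and we prove it with the largest initial error in the banks, as is done in \cite{yang}. The counterexamples are in Section \ref{sec:case}.

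Estimators built from local estimates that each discard $2M$ sensors appear in the work of Mo and Sinopoli \cite{mo} on static scalar estimation. We recall their optimal estimator as having a nested min--max form, and we claim no priority for the rule itself. For $N=2M+1$ the rule is the componentwise median, which has been used for resilient estimation in \cite{jeon,horst}. Our contribution is its use as a short proof of the result of \cite{csh}. The proofs are collected in the appendix and use no external result.

\section{Preliminaries} \label{sec:prelim}
\begin{itemize}
\item We write $\mathbb{N}_{[1,N]}=\{1,\dots,N\}$. A set $\mathcal{J}\subseteq\mathbb{N}_{[1,N]}$ has cardinality $\#(\mathcal{J})$ and complement $\mathcal{J}^c$. The vector $y_{\mathcal{J}}$ stacks the $y_i$ with $i\in\mathcal{J}$.
\item Inequalities, minima and maxima of vectors are taken componentwise, and $\mathbf{1}$ is the vector of ones.
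\item As in \cite{csh}, $|\cdot|$ is the infinity norm. Thus $|u-x|\leq\varepsilon$ is equivalent to $x-\varepsilon\mathbf{1}\leq u\leq x+\varepsilon\mathbf{1}$.
\item Class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\mathcal{K}_\infty$ of the unbounded ones among them. A continuous $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $r$, and is non-increasing in $t$ with limit zero. Each class is closed under finite maxima.
\end{itemize}

\section{Problem statement} \label{sec:prob}
The system is that of \cite{csh}, namely
\begin{equation} \label{eq:system}
\begin{aligned}
\dot{x}&=f(x,z,w), & z&=(z_1,\dots,z_N),\\
z_i&=h_i(x,w), & y_i&=z_i+a_i,\quad i\in\mathbb{N}_{[1,N]},
\end{aligned}
\end{equation}
with state $x\in\mathbb{R}^{n_x}$, known input $w$, and locally Lipschitz $f$ and $h_i$. Sensor $i$ reports $y_i$, which contains an unknown and possibly unbounded attack signal $a_i$. As in \cite{csh}, solutions of the system and of its observers are taken to exist for all $t\geq0$.

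\begin{assum} \label{as:attack}
There is an unknown set $\mathcal{I}\subseteq\mathbb{N}_{[1,N]}$ with $\#(\mathcal{I})\leq M$ such that $a_i(t)=0$ for all $i\notin\mathcal{I}$ and $t\geq0$. \hfill $\Box$
\end{assum}

The next assumption is condition (ii) of \cite[Theorem 1]{csh}.

\begin{assum} \label{as:obs}
$N>2M$, and every $\mathcal{J}\subseteq\mathbb{N}_{[1,N]}$ with $\#(\mathcal{J})\geq N-2M$ admits an observer
\begin{equation} \label{eq:observer}
\dot{\hat{x}}_{\mathcal{J}}=\hat{f}_{\mathcal{J}}(\hat{x}_{\mathcal{J}},y_{\mathcal{J}},w)
\end{equation}
such that, for all initial conditions, inputs $w$, signals $a_{\mathcal{J}}$ and times $t\geq0$,
\begin{align}
|x(t)-\hat{x}_{\mathcal{J}}(t)|\leq{}&\beta\left(|x(0)-\hat{x}_{\mathcal{J}}(0)|,t\right) \nonumber\\
&+\gamma\Big(\sup_{s\in[0,t)}|a_{\mathcal{J}}(s)|\Big), \label{eq:iss}
\end{align}
where $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$. \hfill $\Box$
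\end{assum}

There are finitely many sets $\mathcal{J}$, so using the same $\beta$ and $\gamma$ for all of them loses no generality. By enlarging $\mathcal{I}$, we also take $\#(\mathcal{I})=M$ from now on.

Let $e_0$ be the largest of the initial errors $|x(0)-\hat{x}_{\mathcal{J}}(0)|$ among the observers in use, and let $\varepsilon(t):=\beta(e_0,t)$. For each of these observers, \eqref{eq:iss} gives
\begin{equation} \label{eq:clean}
\mathcal{J}\cap\mathcal{I}=\emptyset\ \Longrightarrow\ |x(t)-\hat{x}_{\mathcal{J}}(t)|\leq\varepsilon(t),\quad\forall t\geq0.
\end{equation}
Our two theorems use nothing else about the dynamics.

We give the convergence property its own name, to keep it apart from \cite[Definition 1]{csh}.

\begin{defn} \label{def:rec}
System \eqref{eq:system} is \textbf{reconstructible under $M$ attacks} if there exist $\tilde{\beta}\in\mathcal{KL}$ and a causal estimator, driven by $y$ and $w$ and started from an arbitrary guess $\hat{x}(0)$, whose output satisfies
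\begin{equation} \label{eq:goal}
|x(t)-\hat{x}(t)|\leq\tilde{\beta}\left(|x(0)-\hat{x}(0)|,t\right),\quad\forall t\geq0,
\end{equation}
for every $x(0)$, every $w$ and every attack allowed by Assumption \ref{as:attack}. \hfill $\Box$
\end{defn}

\section{A sufficient condition for reconstruction under $M$ attacks} \label{sec:result}
The idea is to guess the attacked set twice. Let $\mathcal{A}$ and $\mathcal{B}$ range over the $M$-element subsets of $\mathbb{N}_{[1,N]}$, and let $\mathcal{P}(\mathcal{A},\mathcal{B})$ consist of the $N-2M$ smallest indices outside $\mathcal{A}\cup\mathcal{B}$. Run the observer \eqref{eq:observer} for each set of $N-2M$ sensors, and define
\begin{equation} \label{eq:minmax}
x^\star(t):=\min_{\mathcal{A}}\,\max_{\mathcal{B}}\ \hat{x}_{\mathcal{P}(\mathcal{A},\mathcal{B})}(t).
\end{equation}
An entry of this table is attack-free as soon as one of the two guesses is right. The column $\mathcal{B}=\mathcal{I}$ therefore keeps $x^\star$ from being too small, and the row $\mathcal{A}=\mathcal{I}$ keeps it from being too large.

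\begin{thm} \label{thm:minmax}
Under Assumptions \ref{as:attack} and \ref{as:obs}, for all initial conditions of the system and the observers,
\begin{equation} \label{eq:bound1}
|x(t)-x^\star(t)|\leq\beta(e_0,t),\quad\forall t\geq0.
\end{equation}
In particular, system \eqref{eq:system} is reconstructible under $M$ attacks, with $\tilde{\beta}=\beta$. \hfill $\Box$
\end{thm}

The attack thus costs nothing in the error bound. Only the observers with exactly $N-2M$ sensors are needed, and \eqref{eq:iss} is used only with $a_{\mathcal{J}}=0$. The estimate $x^\star$ is also continuous in time, because it is formed from finitely many continuous functions by minima and maxima.

Assumption \ref{as:obs} also yields a comparison of two trajectories, which can take the place of the inequality in \cite[Definition 1]{csh}. It is the standard argument that an observer implies incremental detectability; see Sontag and Wang \cite{sw}.

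\begin{prop} \label{prop:two}
Let Assumption \ref{as:obs} hold. Let $x$ and $\bar{x}$ solve \eqref{eq:system} with the same input, with outputs $y$ and $\bar{y}$, each under an attack on at most $M$ sensors. Let $\mathcal{J}$ be the set of sensors attacked in neither case. Then $\#(\mathcal{J})\geq N-2M$ and, for all $t\geq0$,
\begin{align}
|x(t)-\bar{x}(t)|\leq{}&\beta\left(|x(0)-\bar{x}(0)|,t\right)\nonumber\\
&+\gamma\Big(\sup_{s\in[0,t)}|y_{\mathcal{J}}(s)-\bar{y}_{\mathcal{J}}(s)|\Big). \label{eq:two}
\end{align}
\hfill $\Box$
\end{prop}

Hence two trajectories that the attacker can make indistinguishable must converge to each other.

\section{Algorithm} \label{sec:algo}
We now turn to the selection algorithm of \cite{cwh,csh}. It runs the observer \eqref{eq:observer} for every set $\mathcal{S}$ of $N-M$ sensors and every set $\mathcal{P}$ of $N-2M$ sensors, and computes
\begin{align}
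\pi_{\mathcal{S}}(t)&=\max_{\mathcal{P}\subseteq\mathcal{S}:\,\#(\mathcal{P})=N-2M}|\hat{x}_{\mathcal{S}}(t)-\hat{x}_{\mathcal{P}}(t)|, \label{eq:pi}\\
\sigma(t)&\in\underset{\mathcal{S}:\,\#(\mathcal{S})=N-M}{\arg\min}\ \pi_{\mathcal{S}}(t),\qquad \hat{x}(t)=\hat{x}_{\sigma(t)}(t). \label{eq:select}
\end{align}
Ties may be broken in any way.

\begin{thm} \label{thm:select}
Under Assumptions \ref{as:attack} and \ref{as:obs}, for all initial conditions of the system and the observers, the estimate \eqref{eq:pi}, \eqref{eq:select} satisfies
\begin{equation} \label{eq:bound3}
|x(t)-\hat{x}(t)|\leq3\beta(e_0,t),\quad\forall t\geq0.
\end{equation}
If all observers start from the same point, then \eqref{eq:goal} holds with $\tilde{\beta}=3\beta$. \hfill $\Box$
\end{thm}

The proofs in \cite{yang,csh} bound the attack-free observers in separate groups and then merge the resulting comparison functions. Here the single bound \eqref{eq:clean} covers them all. We also omit the last step in \cite{csh}, which bounds each $\mathcal{KL}$ function by one of the form $\alpha(r)e^{-\lambda t}$. That step is unnecessary, and no such bound exists for a function like $r/(1+t)$.

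\section{Case study: Limits of the guarantees} \label{sec:case}

\subsection{The output inequality of \cite{csh}}
Definition 1 of \cite{csh} concerns any two trajectories with the same input. It asks that at least $N-2M$ sensors satisfy, for all $t\geq0$,
\begin{equation} \label{eq:literal}
\underline{\alpha}(r,t)\leq|y_i(t)-\bar{y}_i(t)|\leq\bar{\alpha}(r),
\end{equation}
where $r=|x(0)-\bar{x}(0)|$, $\underline{\alpha}\in\mathcal{KL}$ and $\bar{\alpha}\in\mathcal{K}$. Assumption \ref{as:obs} implies neither inequality.

Take any $N>2M$ and the double integrator $\dot{x}_1=x_2$, $\dot{x}_2=0$, with $z_i=x_1$ for all $i$. For a nonempty set $\mathcal{J}$, fix $j\in\mathcal{J}$ and use the observer
\begin{equation*}
\dot{\hat{x}}_1=\hat{x}_2+2(y_j-\hat{x}_1),\qquad\dot{\hat{x}}_2=y_j-\hat{x}_1.
\end{equation*}
Its error system is linear with characteristic polynomial $(s+1)^2$ and input $a_j$, so Assumption \ref{as:obs} holds. With no attack, $x(0)=(0,1)$ and $\bar{x}(0)=(0,0)$, every sensor gives $|y_i(t)-\bar{y}_i(t)|=t$. The left inequality in \eqref{eq:literal} fails at $t=0$, and the right one fails for large $t$.

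\subsection{The initial error and the factor three}
Take $N=3$, $M=1$ and the scalar system $\dot{x}=0$, $z_i=x$, with $x(0)=0$. The observers
\begin{equation*}
\dot{\hat{x}}_{\mathcal{J}}=-\hat{x}_{\mathcal{J}}+\frac{1}{\#(\mathcal{J})}\sum_{i\in\mathcal{J}}y_i
\end{equation*}
satisfy \eqref{eq:iss} with $\beta(r,t)=re^{-t}$ and $\gamma(r)=r$. Attack sensor $1$ with $a_1(t)=\dot{v}(t)e^{-t}$, where $v(0)=0$. Then
\begin{equation*}
e^{t}\hat{x}_{\mathcal{J}}(t)=
\begin{cases}
\hat{x}_{\mathcal{J}}(0)+v(t)/\#(\mathcal{J}),&1\in\mathcal{J},\\
\hat{x}_{\mathcal{J}}(0),&1\notin\mathcal{J}.
\end{cases}
\end{equation*}

First, start the observers for $\{1,3\}$ and $\{2,3\}$ at $1$ and the other four at $0$, and let $v(t)=t$. We obtain
\begin{equation*}
e^t\pi_{\{1,2\}}=t/2,\quad e^t\pi_{\{1,3\}}=1+t/2,\quad e^t\pi_{\{2,3\}}=1.
\end{equation*}
For $0\leq t<2$, the algorithm selects $\{1,2\}$ and returns $\hat{x}(t)=te^{-t}/2$. Thus $\hat{x}(0)=x(0)$ but $\hat{x}(1)\neq x(1)$, and no $\tilde{\beta}\in\mathcal{KL}$ satisfies \eqref{eq:goal}. This refutes \cite[Theorem 2]{csh} as printed, since it asserts \eqref{eq:goal} for arbitrary initial conditions of the observers.

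Next, start the observers for $\{1\}$ and $\{2,3\}$ at $-1$ and the other four at $1$, so that $e_0=1$. Let $v(t)=4(1-e^{-t})$. For $t>0$ we have $0<v<4$, and hence
\begin{equation*}
e^t\pi_{\{1,2\}}=e^t\pi_{\{1,3\}}=\max\{2-v/2,\,v/2\}<2,
\end{equation*}
while $e^t\pi_{\{2,3\}}=2$. Either minimizer gives
\begin{equation*}
|x(t)-\hat{x}(t)|=(1+v/2)e^{-t}=(3-2e^{-t})\,\beta(e_0,t).
\end{equation*}
The factor $3$ in \eqref{eq:bound3} therefore cannot be lowered. On the same data, $x^\star$ is the median of $(v-1)e^{-t}$, $e^{-t}$ and $e^{-t}$, so \eqref{eq:bound1} holds with equality.

\section{Conclusions and future work} \label{sec:conc}
When $N>2M$ and every set of $N-2M$ sensors admits an ISS observer, reconstruction under $M$ attacks follows from the fact that a min--max lies between the minimum of any column and the maximum of any row. The factor three in the earlier analyses comes from the selection rule, and the min--max avoids it in the infinity norm. The estimator still runs $\binom{N}{2M}$ observers, and it would be useful to identify classes of systems for which a smaller table suffices.

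\appendix
\subsection{Proof of Theorem \ref{thm:minmax}}
Fix $t\geq0$ and omit it from the notation. The sets $\mathcal{P}(\mathcal{A},\mathcal{I})$ and $\mathcal{P}(\mathcal{I},\mathcal{B})$ avoid $\mathcal{I}$, so \eqref{eq:clean} applies to them. Therefore
\begin{equation*}
x-\varepsilon\mathbf{1}\leq\min_{\mathcal{A}}\hat{x}_{\mathcal{P}(\mathcal{A},\mathcal{I})}\leq x^\star\leq\max_{\mathcal{B}}\hat{x}_{\mathcal{P}(\mathcal{I},\mathcal{B})}\leq x+\varepsilon\mathbf{1},
\end{equation*}
where the two inner inequalities come from taking $\mathcal{B}=\mathcal{I}$ and $\mathcal{A}=\mathcal{I}$, respectively, in \eqref{eq:minmax}. This is \eqref{eq:bound1}. If all observers start at the guess $\hat{x}(0)$, then $x^\star(0)=\hat{x}(0)$ and $e_0=|x(0)-\hat{x}(0)|$, which gives Definition \ref{def:rec}. \hfill $\Box$

\subsection{Proof of Theorem \ref{thm:select}}
Fix $t\geq0$ and omit it from the notation. By \eqref{eq:clean}, all the estimates that occur in $\pi_{\mathcal{I}^c}$ are within $\varepsilon$ of $x$, so $\pi_{\mathcal{I}^c}\leq2\varepsilon$. The set $\mathcal{P}:=\mathcal{P}(\sigma^c,\mathcal{I})$ lies in $\sigma$ and avoids $\mathcal{I}$. By \eqref{eq:clean}, \eqref{eq:pi} and \eqref{eq:select},
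\begin{align*}
|x-\hat{x}_\sigma|&\leq|x-\hat{x}_{\mathcal{P}}|+|\hat{x}_{\mathcal{P}}-\hat{x}_\sigma|\\
&\leq\varepsilon+\pi_\sigma\leq\varepsilon+\pi_{\mathcal{I}^c}\leq3\varepsilon.
\end{align*}
This is \eqref{eq:bound3}. If all observers start from the same point, that point is $\hat{x}(0)$, and $e_0=|x(0)-\hat{x}(0)|$. \hfill $\Box$

\subsection{Proof of Proposition \ref{prop:two}}
At most $2M$ sensors lie outside $\mathcal{J}$, so $\mathcal{J}$ has an observer. Start it at $\bar{x}(0)$ and drive it with $\bar{y}_{\mathcal{J}}$. Relative to $\bar{x}$, it has no initial error and no attack, so \eqref{eq:iss} gives $\hat{x}_{\mathcal{J}}(t)=\bar{x}(t)$ for all $t\geq0$. Relative to $x$, the same observer receives the true output $y_{\mathcal{J}}$ plus the signal $\bar{y}_{\mathcal{J}}-y_{\mathcal{J}}$. Applying \eqref{eq:iss} with this signal as $a_{\mathcal{J}}$ gives \eqref{eq:two}. \hfill $\Box$

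\end{document}
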